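\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ATL}{\mathrm{ATL}}
\newcommand{\ATLA}{\mathrm{ATL}_\sqsubseteq}
\newcommand{\AMC}{\mathrm{AMC}}
\newcommand{\AMCA}{\mathrm{AMC}_\sqsubseteq}
\newcommand{\CTL}{\mathrm{CTL}}
\newcommand{\D}[1]{\langle\!\langle#1\rangle\!\rangle}
\newcommand{\B}[1]{[\![#1]\!]}
\newcommand{\nx}{{\circ}}
\newcommand{\until}[2]{(#1\,\mathsf{U}\,#2)}
\newcommand{\asplit}[2]{\langle#1\sqsubseteq#2\rangle}
\newcommand{\bsplit}[2]{[#1\sqsubseteq#2]}
\newcommand{\sem}[1]{\|#1\|}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\AX}{\mathsf{AX}\,}
\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\tr}{\mathsf{t}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
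\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Eliminating Agent Refinement in $\ATL$ up to Bisimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guelev's operator $\asplit{i}{\Gamma}\varphi$ states that agent $i$ can be split into sub-agents $\Gamma$ so that $\varphi$ holds. Satisfiability and axiomatization for $\ATL$ with this operator were left open. We prove that the operator, read up to alternating bisimulation, can be effectively eliminated in the alternating-time $\mu$-calculus. Under this reading the full logic has decidable, non-elementary model-checking and satisfiability problems, and a complete calculus which uses fixpoint formulas. We determine its expressive power exactly. In particular it captures the whole $\mu$-calculus on models in which a choice between $p$ and $\neg p$ always remains reachable. For the original reading, over possibly infinite models, we deduce that satisfiability is decidable when the operator occurs only positively, and we show that a single negative occurrence makes it $\Sigma^1_1$-hard.
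\end{abstract}

\section*{Introduction}

The modalities of Alternating-time Temporal Logic ($\ATL$, \cite{AHK02}) take the set of agents as given. Guelev \cite{Gue14} added an operator which changes it. The formula $\asplit{i}{\Gamma}\varphi$ holds if the choice of $i$'s action can be handed to new agents $\Gamma$, under some rule for combining their moves, so that $\varphi$ becomes true. The resulting logic $\ATLA$ can therefore ask whether an organisation with a prescribed internal distribution of power can be built. Guelev proved that model-checking is decidable when the operators are nested only in uninterrupted blocks of one polarity. Satisfiability was left open. So was axiomatization, the reported obstacle being the positive occurrences of the operator.

The answers depend on how much of a model the operator may see. Let $i$ have two actions $x$ and $y$. Suppose that at $w$ only $x$ leads to a $p$-state $v$, and that at $v$ only $y$ leads to a $p$-state. Then
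\[\asplit{i}{a,b}\D{a}\nx(p\wedge\D{b}\nx p)\]
fails at $w$, because no rule lets $a$ enforce $x$ and $b$ enforce $y$. The formula becomes true if the names of the two actions are exchanged at $v$. We call the reading of \cite{Gue14} \emph{literal}. Alongside it we study the \emph{invariant} reading, in which the model may be replaced by an alternating-bisimilar one before $i$ is split. The rule may then depend on the history, and the actions of all agents may be re-encoded, but every coalition of original agents keeps exactly its powers. Applied to an $\ATL$ formula, the invariant operator expresses the strongest bisimulation-invariant consequence of the literal one.

Our main result identifies invariant $\ATLA$, with no restriction on nesting, as an explicit fragment of the alternating-time $\mu$-calculus $\AMC$. It has two halves.
\begin{itemize}
\item Invariant refinement can be effectively eliminated in $\AMC$ (Theorem~\ref{elim}). This gives decidability of model-checking and satisfiability, finite implementations, and a complete calculus with fixpoints (Theorem~\ref{complete}). The $\D{.}\nx$-subset is axiomatized without fixpoints.
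\item Conversely, invariant refinement can express arbitrary fixpoints, as long as a choice observable in $\CTL$ remains reachable. This proviso describes its expressive power exactly (Theorem~\ref{exact}). The same encoding shows that both decision problems are non-elementary.
\end{itemize}
We then settle the two questions for the literal reading, over possibly infinite models. Satisfiability is decidable if all occurrences of the operator are positive, however they are nested (Theorem~\ref{positive}). It is $\Sigma^1_1$-hard with one agent and one negative occurrence (Theorem~\ref{hard}). So no effective axiomatization exists for the literal reading.

\paragraph{Structure of the paper}
Sections 1 and 2 fix notation and define the two readings. Section 3 proves an amalgamation property of game forms, on which the later constructions rest. Sections 4 and 5 give the two halves of the main result, and Section 6 treats the literal reading. Related work and the origin of the techniques are discussed at the end.

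\section{Preliminaries}

\begin{definition}[game forms and concurrent game models]
A \emph{game form} $G$ for a non-empty set of agents $\Sigma$ over a set $X$ consists of non-empty sets $\Act_j$, $j\in\Sigma$, and a map $o:\Act_\Sigma\to X$, where $\Act_C=\prod_{j\in C}\Act_j$. We write $\ran G$ for the range of $o$, and put
\[E_G(C)=\{U\subseteq X:\exists a\in\Act_C\ \forall b\in\Act_{\Sigma\setminus C}\ o(a\cdot b)\in U\}.\]
Game forms with the same $E_G$ are \emph{equivalent}. A \emph{concurrent game model} (CGM) $M=\langle W,\langle\Act_j:j\in\Sigma\rangle,o,V\rangle$ has a game form $M_w=o(w,\cdot)$ over $W$ at each $w\in W$, and a valuation $V\subseteq W\times AP$.
\end{definition}

The set $AP$ is countably infinite. Sets of states and actions may be infinite. Sets of agents are finite, except in Section 3 and the proof of Theorem~\ref{positive}. Duplicating actions produces equivalent game forms, so we can specify a CGM by giving an arbitrary game form at each state.

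The family $E_G(C)$ is upward closed, omits $\emptyset$ and grows with $C$. The family $E_G(\emptyset)$ consists of the supersets of $\ran G$, and $E_G(\Sigma)$ of the sets which meet $\ran G$. Also $E_G$ is \emph{superadditive}: if $U_t\in E_G(C_t)$ for a family of pairwise disjoint $C_t$, then $\bigcap_tU_t\in E_G(\bigcup_tC_t)$.

\begin{definition}[alternating bisimulation \cite{AHKV98,AGJ07}]
Let $G$ and $H$ be game forms for $\Sigma$ over $X$ and $Y$, and let $R\subseteq X\times Y$. We write $G\approx_RH$ if, for all $C\subseteq\Sigma$,
\[U\in E_G(C)\text{ implies }R[U]\in E_H(C),\qquad U'\in E_H(C)\text{ implies }R^{-1}[U']\in E_G(C).\]
A relation $R$ is a \emph{bisimulation} between $M$ and $N$ if $wRv$ implies that $w$ and $v$ satisfy the same atomic propositions and $M_w\approx_RN_v$. We write $M,w\sim N,v$ if some bisimulation relates $w$ to $v$.
\end{definition}

The relations $\approx_R$ are compatible with enlargement of $R$, converse, and composition $R;R'$. Functions are identified with their graphs. If $gG$ denotes $G$ with outcome map $g\circ o$, then $G\approx_g gG$.

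\begin{definition}[$\ATL$ and $\AMC$ \cite{AHK02}]
The formulas of $\AMC$ are given by
\[\varphi::=\bot\mid p\mid x\mid(\varphi\Rightarrow\varphi)\mid\D{C}\nx\varphi\mid\mu x.\varphi,\]
with $x$ positive in the body of $\mu x$. The formula $\D{C}\nx\varphi$ holds at $w$ iff $\sem{\varphi}\in E_{M_w}(C)$, where $\sem{\varphi}$ is the set of states satisfying $\varphi$. The duals of $\mu$ and $\D{C}\nx$ are $\nu$ and $\B{C}\nx$. Thus $\B{C}\nx\varphi$ says that $\sem{\varphi}$ meets every member of $E_{M_w}(C)$. A \emph{sentence} has no free fixpoint variables. In $\ATL$ the only fixpoints are
\[\D{C}\until{\varphi}{\psi}=\mu x.\psi\vee(\varphi\wedge\D{C}\nx x),\qquad \B{C}\until{\varphi}{\psi}=\mu x.\psi\vee(\varphi\wedge\B{C}\nx x),\]
with $\varphi,\psi$ sentences. $\CTL$ is the part of $\ATL$ in which the only coalition is $\emptyset$. There we write $\mathsf A$ for $\D{\emptyset}$ and $\mathsf E$ for $\B{\emptyset}$, and use $\mathsf{AX}$, $\mathsf{EX}$, $\mathsf{AG}$, $\mathsf{EF}$ as usual.
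\end{definition}

Bisimilar states satisfy the same $\AMC$ sentences.

\begin{definition}[automata]
A \emph{one-step formula} $\alpha$ over a finite set $Q$ is a positive boolean combination of formulas $\D{C}\nx b$ and $\B{C}\nx b$, where $b$ is a positive boolean combination of members of $Q$. For $G$ over $X$ and $S\subseteq Q\times X$, we write $G,S\models\alpha$ if $\alpha$ holds in $G$ when each $q$ denotes $S[q]$.

An \emph{automaton} has finitely many states $Q$, an initial state $q_0$, a priority for each state, and a one-step formula $\tau(q,c)$ for each $q\in Q$ and each subset $c$ of a fixed finite set of propositions. At position $(q,w)$ of its acceptance game on $M$, Eve chooses $S\subseteq Q\times W$ with $M_w,S\models\tau(q,c)$, where $c$ is the label of $w$. Adam chooses the next position from $S$. A player who cannot move loses, and infinite plays are decided by the parity condition. The automaton accepts $M,w$ if Eve wins from $(q_0,w)$.
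\end{definition}

Sentences of $\AMC$ and automata can be effectively translated into each other (\cite{FLV10}; see \cite[Fact 2.14]{EV19}). We write $\varphi_\cA$ for the sentence obtained from $\cA$. We also use positional determinacy of parity games and determinization of automata on infinite words \cite{GTW02}. The two clauses defining $\approx_R$ treat $\D{C}\nx$ and $\B{C}\nx$, respectively, in the implication
\begin{equation}\label{transfer}
G,S\models\alpha\ \text{ and }\ G\approx_RH\quad\text{imply}\quad H,(S;R)\models\alpha.
\end{equation}

\section{Two Readings of Refinement}

\begin{definition}[merging agents]
Let $f:\Sigma'\to\Sigma$ be onto and let $G$ be a game form for $\Sigma'$. The game form $f_*G$ for $\Sigma$ has the outcome map of $G$, and $j$ has the actions $\Act_{f^{-1}(j)}$. Thus $E_{f_*G}(C)=E_G(f^{-1}C)$. For a CGM, $f_*M$ is defined statewise.
\end{definition}

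Merging preserves $\approx_R$ and the truth of $\CTL$ formulas. To \emph{pull back} an $\AMC$ formula along $f$ is to replace each coalition $C$ by $f^{-1}C$. The result holds in $M$ iff the formula holds in $f_*M$.

Let $i\in\Sigma$, let $\Gamma\neq\emptyset$ be disjoint from $\Sigma$, and put $\Sigma'=(\Sigma\setminus\{i\})\cup\Gamma$. A CGM $M'$ for $\Sigma'$ is a \emph{refinement} of $M$ if it has the same states and valuation, the same actions for the agents in $\Sigma\setminus\{i\}$, and transitions $o'(w,a)=o(w,a_{\Sigma\setminus\{i\}}\cdot h(a_\Gamma))$ for some surjection $h:\Act'_\Gamma\to\Act_i$. This $h$ is the $\Gamma$-to-$i$ homomorphism of \cite{Gue14}.

\begin{definition}[literal and invariant refinement]
$\ATLA$ and $\AMCA$ extend $\ATL$ and $\AMC$ by $\asplit{i}{\Gamma}\varphi$, where $\varphi$ is a sentence for $\Sigma'$. The dual operator is $\bsplit{i}{\Gamma}$. The \emph{literal} reading $\models$ and the \emph{invariant} reading $\Vdash$ differ only in the following clauses.

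$M,w\models\asplit{i}{\Gamma}\varphi$ iff $M',w\models\varphi$ for some refinement $M'$ of $M$.

$M,w\Vdash\asplit{i}{\Gamma}\varphi$ iff $M',v\Vdash\varphi$ for some $N,v\sim M,w$ and some refinement $M'$ of $N$.
\end{definition}

For any surjection $f:\Sigma'\to\Sigma$ put
\[M,w\Vdash\exists_f\varphi\quad\text{iff}\quad M',w'\Vdash\varphi\text{ and }f_*M',w'\sim M,w\text{ for some }M',w'.\]
The \emph{map of} $\asplit{i}{\Gamma}$ sends $\Gamma$ to $i$ and fixes the other agents. For this $f$, every $M'$ is a refinement of $f_*M'$. Conversely, if $M'$ refines $N$, then $f_*M'$ and $N$ have equivalent game forms at each state. So the invariant operator is $\exists_f$. Moreover $\exists_f\exists_g\varphi$ is equivalent to $\exists_{f\circ g}\varphi$. Hence, up to renaming agents, every $\exists_f$ abbreviates a block of refinement operators.

The relation $\Vdash$ is bisimulation-invariant, by induction on formulas. \emph{Until Section 6 all semantic notions refer to $\Vdash$.}

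\section{Amalgamating Game Forms}

Let $\Omega$ be a set of agents and $Z$ a set. A \emph{claim} is a pair $(C,U)$ with $\emptyset\neq C\subseteq\Omega$ and $U$ a set. Consider an indexed family of claims. A subfamily $\cS$ is \emph{disjoint} if its coalitions are pairwise disjoint, and is \emph{within} $D$ if they are all contained in $D$. Let $Z(\cS)$ be the intersection of $Z$ with the sets $U$ occurring in $\cS$.

\begin{lemma}\label{realize}
Suppose that $Z(\cS)\neq\emptyset$ for every disjoint $\cS$, including the empty one. Then there is a game form $K$ for $\Omega$ with range $Z$ such that, for $D\neq\Omega$,
\[U\in E_K(D)\quad\text{iff}\quad U\supseteq Z(\cS)\text{ for some disjoint }\cS\text{ within }D.\]
The implication from right to left also holds for $D=\Omega$. If $\Omega$, $Z$ and the family are finite, then so is $K$.
\end{lemma}

\begin{proof}
Fix a map $s:Z^\Omega\to Z$ which is onto in each argument when the others are fixed. To obtain one, make $Z$ an abelian group, choose a representative of each class of $Z^\Omega$ modulo finite changes, and sum the differences from the representative.

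Each agent either names a member of the family or passes, and also submits an element of $Z$. Let $\cS$ consist of the claims named by all members of their coalitions. It is disjoint. The outcome is the value of $s$ on the submitted elements if this lies in $Z(\cS)$, and a fixed element of $Z(\cS)$ otherwise. The range is $Z$, since everyone may pass.

A coalition enforces $Z(\cS)$, for a disjoint $\cS$ within it, by naming these claims. Conversely, fix an action of $D\neq\Omega$ and let the others pass. The resulting $\cS$ is within $D$, and one outsider can steer the outcome to any element of $Z(\cS)$.
\end{proof}

Let $\Sigma$ and $X$ be finite. Taking $Z=\ran G$ and the claims $(C,U)$ with $U\in E_G(C)$ shows that every $G$ over $X$ is equivalent to a game form with at most $(2^{|\Sigma|+|X|}+1)|X|$ actions per agent. We call such game forms \emph{small}. Up to renaming actions, they form a computable finite list.

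The next lemma says that different ways of splitting the same agents can be carried out simultaneously.

\begin{lemma}[amalgamation]\label{amalg}
Let $H$ be a game form for $\Sigma$ over $Y$. For $t\in T$, let $G_t$ be a game form for $\Omega_t$ over $X_t$, let $f_t:\Omega_t\to\Sigma$ be onto, and let $f_{t*}G_t\approx_{R_t}H$. Put
\[\Omega=\{(j,(k_t)_{t\in T}):f_t(k_t)=j\text{ for all }t\},\qquad X=\{(y,(x_t)_{t\in T}):x_tR_ty\text{ for all }t\},\]
with projections $f,p_t$ on $\Omega$ and $\pi,\pi_t$ on $X$. Then some game form $K$ for $\Omega$ over $X$ satisfies $f_*K\approx_\pi H$ and $p_{t*}K\approx_{\pi_t}G_t$ for all $t$. It is finite if the data are finite.
\end{lemma}

\begin{proof}
Add an index $0$ with $G_0=H$ and with $f_0,R_0$ identities. Then $f=p_0$ and $\pi=\pi_0$, so only the second assertion needs proof. Since all $f_t$ are onto,
\begin{itemize}
\item[($*$)] for $s\neq t$, any $k_s\in\Omega_s$ and $k_t\in\Omega_t$ with $f_s(k_s)=f_t(k_t)$ are coordinates of one member of $\Omega$.
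\end{itemize}
Let $Z$ consist of the tuples in $X$ with $x_t\in\ran G_t$ for all $t$. For each $t$, each non-empty $C\subseteq\Omega_t$ and each $U\in E_{G_t}(C)$, take the claim $(p_t^{-1}C,\pi_t^{-1}U)$. We show that, for all $t$ and all $C\subseteq\Omega_t$,
\begin{equation}\label{key}
\pi_t[Z(\cS)]\in E_{G_t}(C)\quad\text{whenever }\cS\text{ is disjoint and within }p_t^{-1}C.
\end{equation}
For each $s$, consider the claims in $\cS$ which come from $G_s$. Let $C_s\subseteq\Omega_s$ be the union of the coalitions they come from. Let $U_s$ be the intersection of $\ran G_s$ with the sets they come from. Then $U_s\in E_{G_s}(C_s)$. So, with $B_s=f_s[C_s]$, we have $R_s[U_s]\in E_H(B_s)$.

The sets $p_s^{-1}C_s$ are pairwise disjoint. By ($*$), so are the $B_s$. Hence
\[U'=\bigcap_{s\neq t}R_s[U_s]\in E_H(B),\quad\text{where }B=\bigcup_{s\neq t}B_s,\]
and therefore $R_t^{-1}[U']\in E_{G_t}(f_t^{-1}B)$. The coalition $f_t^{-1}B$ is disjoint from $C_t$. It is contained in $C$ by ($*$), because $\cS$ is within $p_t^{-1}C$. Also $C_t\subseteq C$. Superadditivity gives $U_t\cap R_t^{-1}[U']\in E_{G_t}(C)$. This set is $\pi_t[Z(\cS)]$, which proves (\ref{key}).

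With $C=\Omega_t$, (\ref{key}) shows that every $Z(\cS)$ is non-empty. Let $K$ be given by Lemma~\ref{realize}. If $U\in E_{G_t}(C)$, then $\pi_t^{-1}U\in E_K(p_t^{-1}C)$, by a claim if $C\neq\emptyset$ and by the choice of $Z$ otherwise. If $U\in E_K(p_t^{-1}C)$, then $\pi_t[U]\in E_{G_t}(C)$, by (\ref{key}) if $C\neq\Omega_t$ and because $U$ meets $Z$ otherwise.
\end{proof}

A \emph{cover} of $M$ along a surjection $f:\Omega\to\Sigma$ is a CGM $N$ for $\Omega$, together with a map $\pi$ of its states onto $W$ which is a bisimulation between $f_*N$ and $M$. Covers compose. In the \emph{trivial cover} $M^\circ$ the states are those of $M$, one agent from each $f^{-1}(j)$ acts for $j$, and the others are idle.

\begin{corollary}\label{covers}
(a) Given $f$ and finitely many sentences $\varphi$, every $M$ has a cover along $f$ with $\pi[\sem{\varphi}]=\sem{\exists_f\varphi}$ for each of them.

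(b) Let $N_t$, $t\in T$, be covers of $M$ along $f_t$. Then some cover $N$ of $M$, along a map $f$, covers every $N_t$ along a map $p_t$, so that $f=f_t\circ p_t$ and the maps of states commute likewise.
\end{corollary}

\begin{proof}
For (b), let $R_t$ be the covering maps and take $X$ as the set of states. Give $(y,(x_t)_t)$ the valuation of $y$ and the game form which Lemma~\ref{amalg} produces from $M_y$ and the $(N_t)_{x_t}$.

In (a), the inclusion $\subseteq$ holds in every cover. For each $\varphi$ and each $w\in\sem{\exists_f\varphi}$, take a witness $M',w'$ and its bisimulation $R$. Apply the same construction to the single relation $R$. This gives a model whose merge is mapped to $M$ by a bisimulation, with a state over $w$ which is bisimilar to $M',w'$. Take the disjoint union of these models and $M^\circ$.
\end{proof}

\section{Eliminating and Axiomatizing Invariant Refinement}

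We begin with the $\D{.}\nx$-subset, where one explicit equivalence does the work, and then pass to fixpoints. Throughout, $f:\Sigma'\to\Sigma$ is onto.

\paragraph{The $\D{.}\nx$-subset}
Let $C_1,\ldots,C_m\subseteq\Sigma'$ and $D_1,\ldots,D_n\subsetneq\Sigma'$. Let $I$ range over the subsets of $\{1,\ldots,m\}$ whose coalitions $C_k$ are pairwise disjoint. Put $C_I=\bigcup_{k\in I}C_k$, $\alpha_I=\bigwedge_{k\in I}\alpha_k$ and $B_{I,l}=\{j\in\Sigma:f^{-1}(j)\subseteq D_l\setminus C_I\}$.

\begin{proposition}\label{onestep}
For propositional $\lambda$ and arbitrary sentences $\alpha_k,\beta_l$, the following is valid:
\begin{multline}\label{axiom}
\exists_f\Big(\lambda\wedge\bigwedge_k\D{C_k}\nx\alpha_k\wedge\bigwedge_l\B{D_l}\nx\beta_l\Big)\Leftrightarrow{}\\
\lambda\wedge\bigwedge_I\D{f[C_I]}\nx\exists_f\alpha_I\wedge\bigwedge_{I,l:\,C_I\subseteq D_l}\B{B_{I,l}}\nx\exists_f(\alpha_I\wedge\beta_l).
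\end{multline}
\end{proposition}

\begin{proof}
Let $M',w'$ witness the left side at $M,w$. By superadditivity it satisfies $\D{C_I}\nx\alpha_I$ and, if $C_I\subseteq D_l$, also $\B{D_l\setminus C_I}\nx(\alpha_I\wedge\beta_l)$. Enlarge the first coalition, and shrink the second, to unions of fibres of $f$. A state which satisfies $\chi$ in $M'$ satisfies $\exists_f\chi$ in $f_*M'$. So the right side holds at $f_*M',w'$, and hence at $M,w$.

Conversely, let the right side hold at $M,w$ and put $H=M_w$. Take a cover $L,\pi$ as in Corollary~\ref{covers}(a) for all the $\alpha_I$ and $\alpha_I\wedge\beta_l$. Let $I_0=\{k:C_k=\emptyset\}$ and $Z=\sem{\alpha_{I_0}}\cap\pi^{-1}(\ran H)$. Take the claims $(C_k,\sem{\alpha_k})$ for $k\notin I_0$, and $(f^{-1}B,\pi^{-1}U)$ for $B\neq\emptyset$ and $U\in E_H(B)$.

A disjoint $\cS$ has $Z(\cS)=\sem{\alpha_I}\cap\pi^{-1}U$ for some $I\supseteq I_0$, $B$ and $U\in E_H(B)$, where the coalitions of $\cS$ make up the disjoint union of $C_I$ and $f^{-1}B$. Therefore
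\[\pi[Z(\cS)]=\sem{\exists_f\alpha_I}\cap U\in E_H(f[C_I]\cup B).\]
So Lemma~\ref{realize} gives a game form $K$, and $f_*K\approx_\pi H$ follows as at the end of the proof of Lemma~\ref{amalg}. In $K$ each $C_k$ enforces $\alpha_k$. If $\cS$ is within $D_l$, then $C_I\subseteq D_l$ and $B\subseteq B_{I,l}$. In that case $U$ meets $\sem{\exists_f(\alpha_I\wedge\beta_l)}$, so $Z(\cS)$ meets $\sem{\beta_l}$. Adding to $L$ a new state with game form $K$ and the valuation of $w$ thus gives a witness of the left side.
\end{proof}

Pauly's complete calculus for Coalition Logic \cite{Pau02} consists of propositional logic, replacement of provable equivalents, and the axioms
\begin{gather*}
\neg\D{C}\nx\bot,\qquad\D{C}\nx\top,\qquad\B{\emptyset}\nx\varphi\Rightarrow\D{\Sigma}\nx\varphi,\qquad\D{C}\nx(\varphi\wedge\psi)\Rightarrow\D{C}\nx\varphi,\\
\D{C}\nx\varphi\wedge\D{D}\nx\psi\Rightarrow\D{C\cup D}\nx(\varphi\wedge\psi)\quad\text{for }C\cap D=\emptyset.
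\end{gather*}
We use it for every finite set of agents, and allow replacement under $\exists_f$.

\begin{corollary}
The $\D{.}\nx$-subset of invariant $\ATLA$ is completely axiomatized by Pauly's calculus together with (\ref{axiom}), $\exists_f(\varphi\vee\psi)\Leftrightarrow\exists_f\varphi\vee\exists_f\psi$, and $\exists_f\lambda\Leftrightarrow\lambda$ for propositional $\lambda$.
\end{corollary}

\begin{proof}
The last two axioms are clearly valid. It suffices to remove an innermost $\exists_f$ provably. If its argument is propositional, use the last axiom. Otherwise put the argument in disjunctive normal form, rewrite $\B{\Sigma'}\nx$ as $\D{\emptyset}\nx$, distribute $\exists_f$, and apply (\ref{axiom}). The new arguments of $\exists_f$ have smaller modal depth.
\end{proof}

\paragraph{Formulas with fixpoints}
For a finite game form $G$ over a finite set $Q$, define
\[\nabla G=\bigwedge_C\Big(\bigwedge_{U\in E_G(C)}\D{C}\nx\bigvee U\ \wedge\bigwedge_{U\notin E_G(C)}\B{C}\nx\bigvee(Q\setminus U)\Big),\]
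where $U$ ranges over subsets of $Q$. Then
\begin{equation}\label{nabla}
H,R\models\nabla G\quad\text{iff}\quad G\approx_RH.
\end{equation}
Indeed, the first group of conjuncts is the first clause of $\approx_R$. The second says that for $U'\in E_H(C)$ the set $R^{-1}[U']$ is contained in no $U\notin E_G(C)$, which is the second clause.

An automaton is \emph{disjunctive} if every $\tau(q,c)$ is a finite, possibly empty, disjunction of formulas $\nabla G$. The next lemma is the usual simulation construction \cite{JW95,EV19}. We include it to show that it is effective here.

\begin{lemma}\label{simul}
From any automaton one can compute an equivalent disjunctive one.
\end{lemma}

\begin{proof}
Take a deterministic parity word automaton, with initial state $d_0$ and transition function $\delta$, which reads relations $r_n\subseteq Q\times Q$. It is to accept $r_1r_2\ldots$ iff every infinite sequence $q_0q_1\ldots$ with $(q_{n-1},q_n)\in r_n$ satisfies the parity condition of the given automaton. The new states are the pairs $(r,d)$, with the priority of $d$. The initial one is $(\{(q_0,q_0)\},d_0)$. Put
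\[S_{q,d}=\{(q',(r',\delta(d,r'))):(q,q')\in r'\}.\]
The transition formula for $(r,d)$ and $c$ is the disjunction of $\nabla G$ over all small $G$ such that $G,S_{q,d}\models\tau(q,c)$ for every $q\in r[Q]$.

Suppose that Eve wins the old game by the positional moves $S^{q,w}$. In the new game she maintains, at $((r,d),w)$, that $(q,w)$ is winning for all $q\in r[Q]$. She puts
\[r_v=\{(q,q'):q\in r[Q],\ (q',v)\in S^{q,w}\},\qquad g(v)=(r_v,\delta(d,r_v)),\]
and plays the converse of $g$. Since $S^{q,w};g\subseteq S_{q,d}$, a small $G$ equivalent to $gM_w$ occurs in the transition formula, by (\ref{transfer}). So the move is legal by (\ref{nabla}). Every infinite sequence through the relations produced comes from a play of her old strategy. Hence she wins.

Suppose that Eve wins the new game. At $(q,w)$ in the old game she keeps a shadow position $((r,d),w)$ with $q\in r[Q]$. If her move there is $R$, she plays $S_{q,d};R$. This is legal by (\ref{nabla}) and (\ref{transfer}). Adam's answer $(q',v)$ comes from some $((r',\delta(d,r')),v)\in R$ with $(q,q')\in r'$, which becomes the shadow position. An infinite play then follows an accepted sequence of relations, so she wins.
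\end{proof}

For a disjunctive $\cA$, let $f_*\cA$ result from replacing every $\nabla G$ by $\nabla f_*G$.

\begin{theorem}[elimination]\label{elim}
For every disjunctive automaton $\cA$ for $\Sigma'$, the equivalence
\begin{equation}\label{merge}
\exists_f\varphi_\cA\Leftrightarrow\varphi_{f_*\cA}
\end{equation}
is valid under the invariant reading. If $\exists_f\varphi_\cA$ holds at a state of a finite $M$, it has a finite witness with at most $|Q||W|$ states. Every sentence of $\AMCA$ is, under this reading, effectively equivalent to a sentence of $\AMC$.
\end{theorem}

\begin{proof}
Merging preserves $\approx_R$. By (\ref{nabla}), a winning strategy for $\cA$ on $M'$ is therefore one for $f_*\cA$ on $f_*M'$. Together with the invariance of $\varphi_{f_*\cA}$, this gives $\Rightarrow$.

Let $f_*\cA$ accept $M,w$. Let $W'\subseteq Q\times W$ be Eve's winning region, and fix a positional winning strategy. At $(q,v)\in W'$ it selects some $R\subseteq W'$ with $f_*G\approx_RM_v$, where $\nabla G$ is a disjunct of the transition formula of $\cA$ for $q$ and the label of $v$. Lemma~\ref{amalg}, with one index, gives a game form $K$ for $\Sigma'$ over $R$ such that
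\[K\approx_{\mathrm{pr}_1}G,\qquad f_*K\approx_{\mathrm{pr}_2}M_v.\]
Let $M'$ have the states $W'$, and give $(q,v)$ this game form and the valuation of $v$. Then $\mathrm{pr}_2$ is a bisimulation between $f_*M'$ and $M$.

In the game of $\cA$ on $M'$, let Eve play $\{(q',(q',v')):(q',v')\in R\}$ at $(q,(q,v))$. This is legal by (\ref{nabla}), and the resulting plays copy those of her strategy on $M$. So $\cA$ accepts $M',(q_0,w)$. If $M$ is finite, so is $M'$. The last assertion follows by removing the operators from the inside out, using Lemma~\ref{simul}.
\end{proof}

\begin{corollary}\label{decide}
Under the invariant reading, model-checking on finite CGMs and satisfiability are decidable for $\AMCA$, and hence for $\ATLA$. Satisfiable sentences have finite models. A fixed sentence can be checked in time polynomial in an explicitly given model.
\end{corollary}

\begin{proof}
For model-checking, evaluate the equivalent $\AMC$ sentence. For satisfiability, let $f$ merge all agents into one. Then $\varphi$ is satisfiable iff $\exists_f\varphi$ is, and a finite model of the latter gives one of the former. With one agent, $\AMC$ is the modal $\mu$-calculus over serial Kripke models. This is decidable and has the finite model property \cite{SE89}.
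\end{proof}

\paragraph{A complete calculus}
Kozen's axiom is $\varphi[\mu x.\varphi/x]\Rightarrow\mu x.\varphi$. Kozen's rule derives $\mu x.\varphi\Rightarrow\psi$ from $\varphi[\psi/x]\Rightarrow\psi$.

\begin{theorem}\label{complete}
Pauly's calculus, with replacement in all contexts, together with Kozen's axiom and rule and the scheme (\ref{merge}), is sound and complete for $\AMCA$ under the invariant reading.
\end{theorem}

\begin{proof}
Soundness follows from Theorem~\ref{elim}. Suppose that all valid $\AMC$ sentences are derivable. Then the argument of an innermost $\exists_f$ is provably equivalent to some $\varphi_\cA$ with $\cA$ disjunctive, and (\ref{merge}) removes the operator. So every sentence is provably equivalent to an $\AMC$ sentence, and completeness follows.

The supposition is an instance of the main theorem of \cite{ESV19}. That theorem concerns a set functor with monotone modalities which admit a \emph{disjunctive basis}. It states that any one-step sound and complete axiomatization, extended by Kozen's axiom and rule, is complete for the associated $\mu$-calculus. Our functor sends $X$ to the set of all $E_G$ with $G$ over $X$. Pauly's axioms are one-step complete because, over a finite set, every effectivity function which obeys them has the form $E_G$ \cite{Pau02,GJT13}.

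A disjunctive basis consists of sets $\mathsf D(Q)$ of one-step formulas, closed under finite disjunctions, with the following properties.
\begin{enumerate}
\item If $H,R\models\alpha\in\mathsf D(Q)$, then $K,R'\models\alpha$ for some $K\approx_\pi H$ with $\pi$ a function, where $R';\pi\subseteq R$ and $R'$ marks each point by at most one member of $Q$.
\item Each $\D{C}\nx b$ and $\B{C}\nx b$ is equivalent to a member of $\mathsf D(2^Q)$, with sets read as conjunctions.
\item The conjunction of members of $\mathsf D(Q_1)$ and $\mathsf D(Q_2)$ is equivalent to a member of $\mathsf D(Q_1\times Q_2)$, with pairs read as conjunctions.
\end{enumerate}
Take the finite disjunctions of formulas $\nabla G$. Property 1 is Lemma~\ref{amalg} with one index and no merging. For 2, use the small $G$ over $2^Q$ which satisfy the given formula under the membership relation. One implication is (\ref{transfer}). For the other, send each outcome to the set of its marks. For 3, $\nabla G_1\wedge\nabla G_2$ is equivalent to the disjunction of $\nabla K$ over the small $K$ whose two projections are equivalent to $G_1$ and $G_2$. One implication is composition of relations. For the other, apply Lemma~\ref{amalg} with two indices and project to $Q_1\times Q_2$.
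\end{proof}

\section{The Expressive Power of Invariant $\ATLA$}

\begin{definition}[confined sentences]
For a finite set $\Theta$ of $\CTL$ formulas put
\[\ell_\Theta=\EF\bigvee_{\theta\in\Theta}(\EX\theta\wedge\EX\neg\theta).\]
An $\AMC$ formula is \emph{$\Theta$-confined} if it is built from $\CTL$ formulas and fixpoint variables by boolean connectives, fixpoints and the operations $\varphi\mapsto\ell_\Theta\wedge\D{C}\nx\varphi$. It is \emph{confined} if it is $\Theta$-confined for some $\Theta$.
\end{definition}

\begin{theorem}\label{exact}
Over the class of all CGMs, invariant $\ATLA$ and the confined sentences of $\AMC$ can be effectively translated into each other. In particular, for each $\Theta$, invariant $\ATLA$ is exactly as expressive as $\AMC$ on the pointed models of $\AG\ell_\Theta$.
\end{theorem}

The proviso is needed. If every state has just one successor, then $\ell_\Theta$ is false and confined sentences reduce to $\CTL$. On such models they cannot say that $p$ holds at all even times \cite{Wol83}. The proof of the theorem occupies the next three paragraphs. We write $\ell$ for $\ell_\Theta$.

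\paragraph{From refinement to confined sentences}
Let $\psi$ be an $\ATLA$ formula. For a subformula $\chi$, obtain $\chi^0$ by deleting the refinement operators and replacing every $\D{C}$ and $\B{C}$ by $\mathsf A$. Let $\Theta$ consist of all these $\chi^0$. We first show by induction that
\begin{equation}\label{dead}
\neg\ell\Rightarrow(\chi\Leftrightarrow\chi^0)\quad\text{is valid.}
\end{equation}
The successors of a $\neg\ell$-state satisfy $\neg\ell$ and agree on $\Theta$. This settles the case of $\D{C}\nx$. Let $\chi$ be an until formula with arguments $\chi_1,\chi_2$. At $\neg\ell$-states it follows from $\chi^0=\mathsf A\until{\chi_1^0}{\chi_2^0}$ and implies $\mathsf E\until{\chi_1^0}{\chi_2^0}$. Successors agree on $\chi^0$, so $\chi^0$ propagates backwards along any path witnessing the latter formula. For $\chi=\exists_f\chi_1$, use that merging and bisimulation preserve $\ell$ and $\chi_1^0$, and that the trivial cover exists.

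Next we show by induction that every $\chi$ is equivalent to a $\Theta$-confined sentence. By (\ref{dead}), $\D{C}\nx\chi_1$ and $\D{C}\until{\chi_1}{\chi_2}$ are equivalent, respectively, to
\[(\neg\ell\wedge\chi^0)\vee(\ell\wedge\D{C}\nx\chi_1)\quad\text{and}\quad\mu x.\chi_2\vee(\neg\ell\wedge\chi^0)\vee(\chi_1\wedge\ell\wedge\D{C}\nx x).\]
The case of $\B{C}$ is the same, since $\ell\wedge\B{C}\nx x$ is $\ell\wedge\neg(\ell\wedge\D{C}\nx\neg x)$.

It remains to treat $\exists_f\chi_1$ with $\chi_1$ confined. Replace the $\CTL$ building blocks of $\chi_1$ by new propositions, with $l$ standing for $\ell$, and call the result $\xi$. Let $\eta\in\AMC$ be equivalent to $\exists_f\xi$. If the new propositions agree with their $\CTL$ formulas in $M$, then they do so at the reachable states of every model whose merge is bisimilar to $M$. Conversely, any witness of $\exists_f\chi_1$ can be expanded by these definitions. So substituting the $\CTL$ formulas back into $\eta$ gives an equivalent of $\exists_f\chi_1$.

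The truth of $\xi$ does not depend on the game forms at $\neg l$-states. The same is true of $\eta$. Indeed, let $N_1$ and $N_2$ differ only in those game forms, and let $L,\pi$ be a cover of $N_1$ as in Corollary~\ref{covers}(a) for $\xi$. In the disjoint union of $L$ and $N_2^\circ$, give each $\neg l$-state $y$ of $L$ the game form of $\pi(y)$ in $N_2^\circ$. The result covers $N_2$, and $\xi$ keeps its values on $L$. So $\eta$ holds in $N_2$ wherever it holds in $N_1$, and symmetrically.

We may therefore evaluate $\eta$ as if every $\neg l$-state were its own only successor. This amounts to replacing each subformula $\D{C}\nx\alpha$ by $(l\wedge\D{C}\nx\alpha)\vee(\neg l\wedge\alpha)$. Substituting back now gives a $\Theta$-confined sentence.

\paragraph{Simulating propositional quantifiers}
Now fix any $\Theta$, and propositions $q_1,q_2,\ldots$ not occurring in it. Extend $\ATL$ by a quantifier $\tilde\exists q$. The formula $\tilde\exists q\,\psi$ holds at $M,w$ if $\psi$ holds at some pointed model which is bisimilar to $M,w$ when $q$ is disregarded, and in which $q$ holds only at $\ell$-states. By convention, a quantifier in the scope of $n$ others binds $q_{n+1}$, and no $q_k$ is free in a whole formula.

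\begin{lemma}\label{mark}
Every formula of this extension can be translated in polynomial time into an equivalent formula of invariant $\ATLA$.
\end{lemma}

\begin{proof}
We shall record the truth of $q_k$ by whether a certain team of sub-agents has a veto. A veto is visible only at a state which offers a choice. So we first create a choice at every $\ell$-state.

\emph{Creating choices.} Let $\Lambda=\Sigma\times\{0,1\}$, $B=\Sigma\times\{1\}$ and
\[\beta=\D{B}\Diamond\bigvee_{\theta\in\Theta}(\D{B}\nx\theta\wedge\EX\neg\theta),\qquad\Theta'=\Theta\cup\{\beta\}.\]
Given $M$, define a cover $M^\flat$ for $\Lambda$ on $W\times\{0,1\}$. At $(v,c)$ the agents $\Sigma\times\{c\}$ play $M_v$, one of them also chooses the next bit, and the other agents are idle.

If $v$ satisfies $\ell$, then $\beta$ holds at $(v,1)$, since $B$ can keep the bit at $1$ and steer the run. At every $(v,0)$ the disjunction in $\beta$ is false, and the other agents can keep the bit at $0$. So $\beta$ fails there. An $\ell$-state either has successors which disagree on $\Theta$ or has an $\ell$-successor. Hence every $\ell$-state of $M^\flat$ has successors which disagree on $\Theta'$.

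\emph{The translation.} Let $\Lambda_n=\Lambda\times\{0,\ldots,n\}$, identify $\Lambda_0$ with $\Lambda$, and call $T_k=\Lambda\times\{k\}$ \emph{team $k$}. Let $e_n:\Lambda_n\to\Sigma$ be the projection. Let $g_n:\Lambda_{n+1}\to\Lambda_n$ send $(j,n+1)$ to $(j,0)$ and fix the other agents. Over $\Lambda_n$, with $\beta$ pulled back from $\Lambda$, put
\[m_k=\bigvee_{\theta\in\Theta'}(\EX\theta\wedge\neg\D{\Lambda_n\setminus T_k}\nx\theta),\qquad\ok=\AG(\ell\Rightarrow m_0).\]
For $1\leq k\leq n$, the formula $m_k$ over $\Lambda_{n+1}$ is the pullback along $g_n$ of $m_k$ over $\Lambda_n$. For $n=0$ we have just shown that $M^\flat$ satisfies $\ok$. The translation $\tr_n$ replaces coalitions $C$ by $e_n^{-1}C$, commutes with the $\ATL$ connectives, and has
\[\tr_n(q_k)=\ell\wedge m_k,\qquad\tr_n(\tilde\exists q_{n+1}\psi)=\exists_{g_n}(\ok\wedge\tr_{n+1}\psi).\]
For a model $N$ for $\Lambda_n$, let $N^{(n)}$ be $e_{n*}N$ with $q_k$ interpreted as $\ell\wedge m_k$ for $1\leq k\leq n$. We prove by induction on $\psi$ that
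\begin{equation}\label{claim}
\text{if }N,z\Vdash\ok,\text{ then}\quad N,z\Vdash\tr_n\psi\ \text{ iff }\ N^{(n)},z\Vdash\psi.
\end{equation}
Since $\ok$ is inherited by successors, only the quantifier case needs an argument.

Let $N',z'$ witness $\exists_{g_n}(\ok\wedge\tr_{n+1}\psi)$ at $N,z$. By induction, $\psi$ holds at $N'^{(n+1)},z'$. The witnessing bisimulation preserves $\ell,m_1,\ldots,m_n$. It is therefore a bisimulation between $N'^{(n+1)}$ and $N^{(n)}$, apart from $q_{n+1}$, as required.

Conversely, let $M_1,w_1$ witness $\tilde\exists q_{n+1}\psi$ at $N^{(n)},z$ through a relation $R$. Apply Lemma~\ref{amalg} at each pair in $R$. This gives a model $N_1$ for $\Lambda_n$ on the states $R$, which we equip with the valuation of $N$. The first projection is a bisimulation to $N$. The second is a bisimulation from $N_1^{(n)}$ to $M_1$, apart from $q_{n+1}$. Keep only the states reachable from $(z,w_1)$, and let $S$ consist of those whose second component satisfies $q_{n+1}$. All of these satisfy $\ell$.

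Define $N'$ for $\Lambda_{n+1}$ on the same states. Make the action set of each $(j,0)$ an abelian group, and give $(j,n+1)$ a copy of it. At states in $S$, the sum of their two actions is played for the old agent $(j,0)$. Elsewhere the action of $(j,0)$ is played. Then $g_{n*}N'$ and $N_1$ have equivalent game forms, so $\ell$, $m_1,\ldots,m_n$ and the members of $\Theta'$ keep their values.

Against any moves of the others, team $0$ can still produce every joint action of the old team $0$. Hence $N'$ satisfies $\ok$. On $S$ team $n+1$ can do the same, so $m_{n+1}$ holds there. Off $S$ that team is idle, the others can enforce any successor, and $m_{n+1}$ fails. Thus the second projection is a bisimulation from $N'^{(n+1)}$ to $M_1$. By induction $\tr_{n+1}\psi$ holds at $N',(z,w_1)$. This proves (\ref{claim}).

By (\ref{claim}), and because $M^\flat$ satisfies $\ok$, the formula $\psi$ is equivalent to $\exists_{e_0}(\ok\wedge\tr_0\psi)$.
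\end{proof}

\paragraph{From confined sentences to refinement}
Take a $\Theta$-confined sentence and express its fixpoints, outside the $\CTL$ building blocks, by $\nu$. At a $\neg\ell$-state the value of a confined $\varphi$ depends on its variables only through their values at that state. Hence $\neg\ell\wedge\nu x.\varphi$ is equivalent to $d=\neg\ell\wedge\varphi[\top/x]$, and $\nu x.\varphi$ is equivalent to
\[d\vee\nu x.(\ell\wedge\varphi[(x\vee d)/x]).\]
Working from the inside out, we bring all these fixpoints to the form $\nu x.(\ell\wedge\varphi)$. Rename their variables to fresh $q_1,q_2,\ldots$ according to depth. Finally,
\begin{equation}\label{nu}
\nu q.(\ell\wedge\varphi)\quad\text{is equivalent to}\quad\tilde\exists q\,(q\wedge\AG(q\Rightarrow\varphi)).
\end{equation}
From left to right, interpret $q$ as the fixpoint. From right to left, the reachable $q$-states of a witness form a post-fixed point, and the left side is invariant under bisimulations which disregard $q$. Lemma~\ref{mark} now completes the proof of Theorem~\ref{exact}.\qed

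\paragraph{A lower bound}
The simulation also shows that elimination cannot be made elementary.

\begin{proposition}
Under the invariant reading, satisfiability of $\ATLA$ is non-elementary. So is model-checking on a fixed model with one agent and two states.
\end{proposition}

\begin{proof}
Truth of closed formulas $\mathsf Q_1p_1\ldots\mathsf Q_np_n\,\psi$ of quantified linear temporal logic, with $\psi$ quantifier-free, is non-elementary \cite{SVW87}. Let $\Theta=\{p\}$ and consider models of $\AG(\EX p\wedge\EX\neg p)$. On these the restriction of $\tilde\exists$ to $\ell$-states is void. With $s_0=\top$ and new propositions $s_1,\ldots,s_n$, put
\[\sigma_k=s_k\wedge\AG(s_k\Rightarrow s_{k-1}\wedge\EX s_k).\]
An \emph{$s_k$-path} is an infinite path of $s_k$-states from the current state. Let $\Phi_n$ say that some $s_n$-path satisfies $\psi$. It can be computed in elementary time as a $\mu$-calculus formula \cite{Dam94} and rewritten by (\ref{nu}). Let $\Phi_{k-1}$ be $\tilde\exists p_k\tilde\exists s_k(\sigma_k\wedge\Phi_k)$ if $\mathsf Q_k=\exists$, and $\neg\tilde\exists p_k\tilde\exists s_k(\sigma_k\wedge\neg\Phi_k)$ otherwise.

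Write $\psi_k=\mathsf Q_{k+1}p_{k+1}\ldots\mathsf Q_np_n\,\psi$. We claim that if $s_k$-paths exist and all give $\psi_k$ the same value, then $\Phi_k$ has that value. This is clear for $k=n$. In passing from $k$ to $k-1$ we may assume, by duality, that $\mathsf Q_k=\exists$. If all $s_{k-1}$-paths satisfy $\psi_{k-1}$, unravel the model, make $s_k$ true on exactly one of them, and label that path with a witness for $p_k$. If none does, then in every variant which satisfies $\sigma_k$ there are $s_k$-paths, and all of them falsify $\psi_k$.

So $\Phi_0$ has the truth value of the given formula in every model considered. Apply Lemma~\ref{mark}. For model-checking, take two states, one satisfying $p$, with all four transitions. For satisfiability, conjoin $\AG(\EX p\wedge\EX\neg p)$.
\end{proof}

\section{Satisfiability in Literal $\ATLA$}

\paragraph{Positive occurrences}
A formula is \emph{positive} if every occurrence of $\asplit{.}{.}$ lies in an even number of antecedents of implications. Such occurrences may be nested, may stand under temporal operators, and may split sub-agents again.

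\begin{theorem}\label{positive}
Let $\varphi\in\ATLA$ be positive. Then $M,w\Vdash\varphi$ iff $N,z\models\varphi$ for some $N,z\sim M,w$. Hence literal satisfiability of positive formulas, over possibly infinite CGMs, is decidable.
\end{theorem}

\begin{proof}
A positive formula is monotone in its outermost refinement subformulas, and their arguments are positive. By induction on nesting depth, literal truth of such a formula implies invariant truth. This gives the implication from right to left.

For the converse we build one model which already contains all the refinements needed. Consider pairs $(N,f)$, where $N$ is a CGM for a possibly infinite set $\Omega$, and $f$ maps $\Omega$ onto a finite $\Sigma$. Every pair is \emph{$0$-rich}. A pair is \emph{$(d+1)$-rich} if the following holds whenever $f_*N,z\Vdash\asplit{i}{\Gamma}\psi$, with $g:\Sigma'\to\Sigma$ the map of the operator: there is a surjection $f':\Omega\to\Sigma'$ such that
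\[g\circ f'=f,\qquad f'_*N,z\Vdash\psi,\qquad(N,f')\text{ is }d\text{-rich}.\]
Here $f'_*N$ is literally a refinement of $f_*N$, with $h$ regrouping coordinates. Induction on $d$ gives two facts about a $d$-rich pair. First, invariant truth implies literal truth in $f_*N$ for positive formulas of nesting depth at most $d$. Second, if $N'$ covers $N$ along $p$, then $(N',f\circ p)$ is $d$-rich.

It remains to show that every $M$ has a $d$-rich cover. This is trivial for $d=0$. Assume it for $d$ and all models. Let $M^\#$ be the cover of $M$ on $W\times\mathbb N$ whose second component, the \emph{level}, counts the steps.

Let $t=(\chi,n)$, where $n\in\mathbb N$ and $\chi=\asplit{i}{\Gamma}\psi$ has map $g$. Take a cover $L,\pi$ of $M$ along $g$ as in Corollary~\ref{covers}(a) for $\psi$. Choose $\sigma(v)\in\pi^{-1}(v)$ for $v\in W$ so that $L,\sigma(v)\Vdash\psi$ whenever $M,v\Vdash\chi$. Define a cover $L_t$ of $M^\#$ along $g$ as follows. Its states are the $(v,m)$ with $m<n$, the $(\sigma(v),n)$, and the $(x,m)$ with $x$ in $L$ and $m>n$. Each step increases the level. Below level $n$ it moves as $M^\circ$ does, applying $\sigma$ on entering level $n$. From level $n$ on it moves as $L$ does. If $M,v\Vdash\chi$, then the only state of $L_t$ over $(v,n)$ satisfies $\psi$.

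By assumption $L_t$ has a cover $N_t$, along some $f'_t$, with $(N_t,f'_t)$ $d$-rich. Apply Corollary~\ref{covers}(b) to all the $N_t$, regarded as covers of $M^\#$. This gives $N$, $f$ and maps $p_t$. Suppose that $f_*N,z\Vdash\chi$, where $z$ lies over $(v,n)$. Put $t=(\chi,n)$ and $f'=f'_t\circ p_t$. The image of $z$ in $L_t$ is $(\sigma(v),n)$, so $f'_*N,z\Vdash\psi$. By the second fact, $(N,f')$ is $d$-rich. Thus $(N,f)$ is $(d+1)$-rich.

Decidability follows from Corollary~\ref{decide}.
\end{proof}

Dually, a formula with only negative occurrences is literally valid iff it is derivable in the calculus of Theorem~\ref{complete}.

\paragraph{One negative occurrence}
The restriction on polarity cannot be dropped, even within the subset for which \cite{Gue14} decides model-checking.

\begin{theorem}\label{hard}
Let $\Sigma=\{i\}$. Over possibly infinite CGMs, literal satisfiability of formulas $\bsplit{i}{a,b}\gamma$ with $\gamma\in\ATL$ is $\Sigma^1_1$-hard. Hence the literally valid formulas $\asplit{i}{a,b}\varphi$ with $\varphi\in\ATL$ are not recursively enumerable.
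\end{theorem}

\begin{proof}
Given finitely many tiles and one of them, $t_0$, it is $\Sigma^1_1$-hard to decide whether $\mathbb N^2$ can be tiled with $t_0$ occurring infinitely often in the bottom row \cite{Har85}. We use the tiles as propositions, together with $s$ for bottom cells, $u$ for upper cells, and $p,p'$. Put $\mathrm{col}\,\chi=\chi\vee\EX\mathsf E\until{u}{(u\wedge\chi)}$. Let $\gamma$ be the conjunction of the $\CTL$ formulas
\begin{gather*}
s,\qquad\AG\neg(p\wedge p'),\qquad\AG\big(s\vee u\Rightarrow\EX u\wedge\EX p\wedge\textstyle\bigvee_tt\big),\\
\AG\big(s\Rightarrow\EX\mathsf E\until{s}{(s\wedge t_0)}\big),\qquad\AG(t\Rightarrow\AX\neg(u\wedge t')),
\end{gather*}
the last for all $t'$ not allowed above $t$, and of the formulas
\begin{align}
&\D{b}\nx p\Rightarrow\AG(s\Rightarrow\D{b}\nx p),\label{g1}\\
&\AG\big(\D{b}\nx p\Rightarrow\AX(u\Rightarrow\D{b}\nx p')\big),\label{g2}\\
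&\EF(\B{b}\nx p'\wedge\B{a}\nx p)\Rightarrow\AG(\D{b}\nx p'\Rightarrow\B{a}\nx p),\label{g3}\\
&\AG\big(s\wedge\mathrm{col}(t\wedge\B{b}\nx p)\Rightarrow\AX(s\Rightarrow\neg\mathrm{col}(t'\wedge\D{b}\nx p))\big),\label{g4}
\end{align}
the last for all $t'$ not allowed to the right of $t$.

Let $P(v)$ and $P'(v)$ be the sets of actions of $i$ which lead from $v$ to a $p$-state and a $p'$-state. A refinement is given by a game form $h$ for $\{a,b\}$ with range $\Act_i$. In it, $\D{b}\nx p$ holds at $v$ iff $P(v)\in E_h(\{b\})$, and $\B{b}\nx p$ holds iff $P(v)$ meets every member of $E_h(\{b\})$. The same applies to $a$ and to $p'$.

Suppose that a tiling exists. Take the cells $(k,n)$ as states, labelled by their tiles, by $s$ if $n=0$, and by $u$ otherwise. Add three states $e_p,e_{p'},e$, labelled by $p$, by $p'$ and by nothing. The actions are \emph{up}, \emph{right} and the integers. From $(k,n)$, action $n$ leads to $e_p$, action $n-1$ to $e_{p'}$, and \emph{up} to $(k,n+1)$. From $(k,0)$, \emph{right} leads to $(k+1,0)$. All other transitions lead to $e$. So $P(k,n)=\{n\}$ and $P'(k,n)=\{n-1\}$, and both sets are empty at the three extra states.

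The $\CTL$ conjuncts, (\ref{g1}) and (\ref{g2}) hold at $(0,0)$ in every refinement. If $\B{b}\nx p'$ holds at $v$ and $\D{b}\nx p'$ at $v'$, then $P'(v)$ meets $P'(v')$. So $v$ and $v'$ are cells of equal height, and $P(v)=P(v')$. This gives (\ref{g3}). Likewise the two cells in a violation of (\ref{g4}) would have equal height, and so would be horizontal neighbours with incompatible tiles.

Conversely, let $M,w\models\bsplit{i}{a,b}\gamma$. By the $\CTL$ conjuncts, choose a path $w=v_{0,0},v_{1,0},\ldots$ of $s$-states on which $t_0$ holds infinitely often. For each $k$ choose a path $v_{k,0},v_{k,1},\ldots$ which continues through $u$-states. Choose $x_n\in P(v_{0,n})$.

For $x,y\in\Act_i$, let $h_{x,y}$ be given by Lemma~\ref{realize} for $Z=\Act_i$ and the claims $(\{a\},\{x,y\})$ and $(\{b\},\{x\})$. Under $h_{x,y}$, both $\D{b}\nx p$ and $\B{b}\nx p$ mean $x\in P(v)$, and similarly for $p'$. The formula $\B{a}\nx p$ means that $P(v)$ contains $x$ or $y$.

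We show by induction on $n$ that $x_n\in P(v_{k,n})$ for all $k$. For $n=0$ use (\ref{g1}) under $h_{x_0,x_0}$. For the step use $h_{x_n,x_{n+1}}$. By (\ref{g2}), $x_n\in P'(v_{k,n+1})$ for all $k$. So $v_{0,n+1}$ witnesses the antecedent of (\ref{g3}), and every $P(v_{k,n+1})$ contains $x_n$ or $x_{n+1}$. It cannot contain $x_n$, since $p$ and $p'$ exclude each other.

Place at $(k,n)$ a tile true at $v_{k,n}$, preferring $t_0$. Vertical neighbours are compatible by the $\CTL$ conjuncts. Horizontal neighbours at height $n$ are compatible by (\ref{g4}) under $h_{x_n,x_n}$. This is the required tiling.
\end{proof}

\section{Concluding Remarks}

\paragraph{Related Work}
The operator and the two questions come from \cite{Gue14}, of which \cite{Gue17} is the journal version. We know of no earlier answer to either question. Ryan and Schobbens \cite{RS01} studied refinement between systems with different sets of agents, as a relation between models. The rounding of coalitions up and down in (\ref{axiom}) resembles the approximations of \cite{KL11}. Proposition~\ref{onestep} shows that it becomes exact once the consequences of superadditivity are included.

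Lemma~\ref{realize} is a variant of the constructions used to represent effectivity functions \cite{Pau02,GJT13}. The formulas $\nabla G$ are cover modalities in the sense of \cite{JW95,Mos99}. Eliminating a bisimulation quantifier by projecting a disjunctive automaton is due to D'Agostino and Hollenberg \cite{DH00}, who also used such quantifiers to define fixpoints. Coalgebraic versions appear in \cite{MSV15,EV19}. These results forget propositions and keep the type of the models fixed. Theorem~\ref{elim} forgets the boundaries between agents, which is why Lemma~\ref{amalg} has to amalgamate over varying sets of agents. It can be read as uniform interpolation for agents: every $\AMC$ sentence has a computable strongest consequence among the $\AMC$ sentences whose coalitions do not divide $\Gamma$.

Axioms of the shape (\ref{merge}) were given for bisimulation quantifiers in \cite{DL05} and for Refinement Modal Logic in \cite{BDFHP14}. The latter also obtains a non-elementary bound from quantified temporal logic. The refinement-free part of Theorem~\ref{complete} is an application of \cite{ESV19}. Unlike logics with bisimulation quantifiers, $\ATLA$ can change neither the valuation nor the possible sequences of labels. Lemma~\ref{mark} therefore has to store information in the distribution of power alone. Tilings were used to prove undecidability for logics with explicit quantifiers over strategies or actions in \cite{MMPV17,CGM25}. In Theorem~\ref{hard} a single refinement takes the place of those quantifiers.

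\paragraph{Some Remaining Questions}
The models built for Theorem~\ref{positive} are infinite, and we have not determined whether finite satisfiability of positive literal formulas is decidable. Outside the $\D{.}\nx$-subset, our derivations pass through fixpoint formulas. A natural calculus for the invariant reading which stays inside $\ATLA$ would be of interest, as would the exact complexity at each fixed nesting depth.

\end{document}
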